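# The Price of Asynchrony in Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

ClusterWild! is a parallel correlation clustering algorithm in which threads peel off neighborhoods without checking for conflicts. Its fastest version is fully asynchronous, but only the version with synchronization barriers had an approximation guarantee.

We show that asynchronous ClusterWild! on $P\ge 11$ threads, under unbounded and adaptively chosen delays, has worst-case approximation ratio **exactly $(P+5)/2$**. For smaller $P$ we determine the ratio to within $1/2$. We then show that one final check per vertex removes the dependence on $P$: the ratio becomes **exactly $5$** for every $P\ge2$. The same analysis removes the additive $O(\epsilon n\log^2 n)$ error from the known bulk-synchronous guarantee, once centers may be relabeled like other vertices.

## 1 Introduction

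Correlation clustering asks for a partition of a graph with few *disagreements*, meaning edges between clusters and non-edges inside clusters [3]. KwikCluster [1] repeatedly chooses a random unclustered vertex as a *center* and removes it with its unclustered neighbors. Its expected cost is at most three times the optimum.

Pan et al. [14] gave two multicore versions. In C4, threads wait for one another and reproduce the serial output. In ClusterWild!, they never wait, so a vertex can become a center when a neighbor has already claimed it but has not yet written this to memory. For an execution in synchronized batches, Pan et al. bound the expected cost by $(3+O(\epsilon))\mathsf{OPT}+O(\epsilon n\log^2n)$, where $\epsilon$ controls the batch size. Their best speedups come from dropping the barriers. They leave that execution unanalyzed, and observe that its clusterings get worse as threads are added.

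We ask *how much accuracy one more thread can cost, if nothing is assumed about the speed of the threads*. It is not evident that the answer is finite, since one slow thread can leave memory out of date for most of the run.

**Our contributions.** The answer is $\mathsf{OPT}/2$ per thread. We also give a variant, CheckedWild, whose ratio does not grow with $P$.

| Execution on $P$ threads | Worst-case ratio |
|---|---|
| C4 | $3$ [14] |
| Atomic cluster creation, in any order | at least $2P+1$ |
| ClusterWild! | $(P+5)/2$, for $P\ge11$ |
| CheckedWild | $5$, for $P\ge 2$ |

In particular, for large $P$, making each cluster an atomic transaction has a worst case about four times that of using no protection, or worse.

Our starting observation is that a vertex can look unclustered only while fewer than $P$ of its neighbors have become centers, because each of them ties up a thread. This replaces any bound on the delay.

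**Notation.** $G$ is the graph of positive edges, with $n$ vertices and maximum degree $\Delta$. We write $N(v)$ for the neighborhood of $v$, $N[v]=N(v)\cup\{v\}$, and $z^+=\max(z,0)$. The minimum number of disagreements is $\mathsf{OPT}$. A *bad triangle* is a triple spanning exactly two edges.

## 2 Two Asynchronous Algorithms for Correlation Clustering

### 2.1 ClusterWild!: Peeling without barriers

The following is Algorithm 3 of [14], with an optional last step.

```
v_1, ..., v_n = a uniformly random order;  label(u) = ∞ for all u
each of P threads repeats, until every vertex is tested:
    test the next vertex v_t:  if label(v_t) = ∞, set it to t; v_t is a center
    if v_t is a center:
        for u in N(v_t):  label(u) = min(label(u), t)
(CheckedWild only) when all threads finish, for each u, with t = label(u):
    if label(v_t) ≠ t, output u as a singleton
group the remaining vertices by label
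```

**Assumption 1.** Each test and each min-update is atomic, and vertices are tested in order. An adversarial scheduler interleaves the threads, with arbitrary finite delays. It knows the graph, the execution so far, and the vertex about to be tested, but not the order of the later vertices. Adjacency lists are in arbitrary order.

A test needs no lock. A thread reads a shared counter $t$, tries a compare-and-swap of label$(v_t)$ from $\infty$ to $t$, and then tries a compare-and-swap of the counter from $t$ to $t+1$.

The *ratio* of an algorithm is the least $\rho$ such that its expected cost is at most $\rho\cdot\mathsf{OPT}$ for every graph and scheduler. We may fix the scheduler's coins.

### 2.2 CheckedWild: Dissolving clusters that lose their center

If a vertex becomes a center only because a write was late, that write eventually lowers its label. CheckedWild detects this and dissolves the cluster. The check only reads labels, takes constant work per vertex, and inspects no edges. If there were no races, it changes nothing.

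## 3 Theoretical Guarantees

We first describe an execution as a serial process, and then bound the cost of each algorithm. One lemma and the lower bounds are proved in the Appendix.

### 3.1 A serial description

A vertex $x$ is *covered* at step $\sigma(x)$, the least $t$ for which $v_t$ is a center in $N[x]$. Its final label is $\sigma(x)$. Let $U_t=\{x:\sigma(x)\ge t\}$.

Every vertex of $U_t$ is untested before step $t$, and would become a center if it were $v_t$. We call such a center *fresh*. Let $S_t$ be the set of untested vertices outside $U_t$ that would become a center if they were $v_t$. We call such a center *stale*. By Assumption 1, both sets are determined by $v_1,\dots,v_{t-1}$. CheckedWild dissolves exactly the clusters of stale centers.

Put $L=P-1$, and let $c_t(x)$ count the centers in $N(x)$ before step $t$.

**Lemma 1.** *If $x\in S_t$, then $1\le c_t(x)\le L$.*

*Proof.* The vertex $x$ is covered but untested, so $c_t(x)\ge1$. If its test succeeds, none of these centers has written to $x$. Each therefore still occupies a thread, and the test uses another. ∎

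For quantities $f_t$ determined by $v_1,\dots,v_{t-1}$, define
$$\langle f\rangle=\mathbb E\sum_{t=1}^n\frac{f_t}{n-t+1}.$$
Since $v_t$ is uniform among the untested vertices,
$$\mathbb E\sum_t \mathbf 1[v_t\in W_t]\,g_t(v_t)=\Big\langle\sum_{w\in W}g(w)\Big\rangle \tag{1}$$
whenever the sets $W_t$ of untested vertices and the weights $g_t$ are determined by the past. In particular, $\langle|W|\rangle$ is the expected number of steps with $v_t\in W_t$. The same holds conditionally after a stopping time. We use (1) throughout, in both directions.

A center $x=v_t$, fresh or stale, receives the cluster $N[x]\cap U_t$. The disagreements it *creates* are exactly the pairs $\{a,b\}\subseteq U_t$ for which $\{x,a,b\}$ is a bad triangle.

Fix an optimal clustering, and let $K(x)$ be its cluster containing $x$. Its set of disagreements $M$ consists of edges $M^+$ and non-edges $M^-$. Every bad triangle contains a pair of $M$. Let $T_t$ count the bad triangles inside $U_t$. The next lemma is the argument of [1].

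**Lemma 2.** *We have $\langle T\rangle\le\mathsf{OPT}$. In expectation, fresh centers cut exactly $2\langle T\rangle$ edges and create at most $2\langle T\rangle$ disagreements outside $M$.*

*Proof.* For $e\in M$, let $W_t$ consist of the third vertices of bad triangles in $U_t$ containing $e$. Testing one of them covers an end of $e$, so $\langle|W|\rangle\le1$. Sum over $e$. The other claims follow from (1), since a bad triangle has two edges and at most two pairs outside $M$. ∎

### 3.2 Each thread costs half of the optimum

**Theorem 3.** *The ratio $\rho(P)$ of ClusterWild! on $P$ threads satisfies*
$$\frac{P+5}{2}\le\rho(P)\le\frac{P+6}{2}.$$
*It equals the lower bound for every $P\ge11$, and the upper bound for $P=2$.*

The case $P=1$ is KwikCluster, so let $L\ge1$. For a vertex $x$, define:

- $A_t(x)=|N(x)\cap U_t\cap K(x)|$;
- $Q_t(x)=(N(x)\cap U_t)\setminus K(x)$ and $B_t(x)=|Q_t(x)|$;
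- $D_t(x)$, the number of pairs $(q,b)$ with $q\in Q_t(x)$ and $b\in (N(q)\cap U_t\cap K(q))\setminus N(x)$.

All of these are nonincreasing in $t$. Put $\beta(x)=B_{\sigma(x)+1}(x)$. An edge of $M^+$ that the algorithm cuts is counted in $\beta(x)$ for exactly one $x$, namely its end that is covered first.

Call $x$ *inner* if it is covered by a fresh center in $K(x)$, and *outer* otherwise. Let $\beta_{\rm in}$ and $\beta_{\rm out}$ be the expected sums of $\beta(x)$ over inner and outer vertices. Let $J$ be the expected number of edges of $M^+$ that the algorithm does not cut. Then
$$\mathsf{OPT}=|M^-|+\beta_{\rm in}+\beta_{\rm out}+J. \tag{2}$$
Finally, write
$$\langle f\rangle_x=\mathbb E\Big[\sum_{t>\sigma(x)}\frac{\mathbf 1[x\in S_t]\,f_t}{n-t+1}\ \Big|\ v_1,\dots,v_{\sigma(x)}\Big].$$
Inside this bracket, $A$, $B$ and $D$ are evaluated at $x$.

**Lemma 4.** *The expected cost of ClusterWild! is at most*
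$$3|M^-|+3\beta_{\rm in}+\tfrac32\beta_{\rm out}+\mathbb E\sum_x\big\langle \tfrac12B^2+AB+D\big\rangle_x .$$

*Proof.* Pairs of $M$ contribute at most $|M^-|+\beta_{\rm in}+\beta_{\rm out}$. Any other disagreement created by a center $x$ has one of four types:

1. a non-edge in $N(x)$ with neither end in $K(x)$;
2. a non-edge in $N(x)$ with exactly one end in $K(x)$;
3. an edge with exactly one end in $N(x)$, inside an optimal cluster other than $K(x)$;
4. an edge with exactly one end in $N(x)$, inside $K(x)$.

In type 4, the end $b\notin N(x)$ has $\{x,b\}\in M^-$, and the other end is an uncovered neighbor of $b$. For each ordered pair $(x,b)$, the expected count is at most $\langle\mathbf 1[b\in U]\,|N(b)\cap U|\rangle\le1$, because $b$ is covered only once. So type 4 contributes at most $2|M^-|$.

Types 1, 2 and 3 number at most $B^2/2$, $AB$ and $D$, respectively. For stale centers this gives the last term of the bound.

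For fresh centers, view each bad triangle in $U_t$ as a two-edge path. Let $T^{(j)}_t$ count those with exactly $j$ ends in the optimal cluster of the middle vertex. In expectation, type 1 contributes at most $\langle T^{(0)}\rangle$, and types 2 and 3 at most $\langle T^{(1)}\rangle$ each.

When a fresh center $b$ covers a neighbor $x$, the number $\beta(x)$ counts the induced paths $b,x,q$ in $U_t$ with $q\notin K(x)$. A fresh center itself has $\beta=0$. Hence $\beta_{\rm in}=\langle T^{(1)}\rangle$ and $\beta_{\rm out}\ge2\langle T^{(0)}\rangle$. Types 1–3 at fresh centers thus contribute at most $2\beta_{\rm in}+\frac12\beta_{\rm out}$. ∎

The bound on the number of threads enters through the next lemma, proved in Appendix A.1.

**Lemma 5.** *For every vertex $x$:*

*(a) $\langle B\rangle_x\le L$;*

*(b) $\langle\frac12B^2+\frac12AB+D\rangle_x\le\frac{L+1}2\beta(x)$;*

*(c) $\langle\frac12B^2+D\rangle_x\le\frac L2\beta(x)$, if $L\ge8$.*

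It remains to pay for the term $AB$. We do so one optimal cluster at a time, using the fact that the first fresh center in such a cluster leaves only its non-neighbors uncovered.

**Lemma 6.** *Let $\kappa\in\{\frac12,1\}$ and $\gamma=64\kappa^3/(27L)$. Put $\kappa_x=\kappa$ for inner $x$ and $\kappa_x=\frac12$ for outer $x$. Then*
$$\mathbb E\sum_x\kappa_x\langle AB\rangle_x\le\tfrac L2|M^-|+\tfrac34\beta_{\rm out}+\gamma(\beta_{\rm out}+2J).$$

*Proof.* For an optimal cluster $K$, let $\tau$ be the step of its first fresh center, or $\infty$ if there is none. Put $r_t=|K\cap U_{\min(t,\tau)}|$, which is determined before step $t$. For $x\in K$ we have $A_t\le r_t$, so
$$\kappa_xA_tB_t\le \mathbf 1[t\le\tau]\,\kappa_xr_tB_t+\mathbf 1[t>\tau]\,\frac{Lr_t}4A_t+r_t\Big(\kappa_xB_t-\frac{Lr_t}4\Big)^+ .$$
We bound the contributions of the three terms separately.

*First term.* It vanishes for inner $x$, since $\sigma(x)\ge\tau$. For outer $x$, we have $B_t\le\beta(x)$ and $\langle\mathbf 1[t\le\tau]\,r\rangle_x\le1$. The total is at most $\frac12\beta_{\rm out}$.

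*Second term.* By (1), its expected sum over $x\in K$ equals
$$\mathbb E\Big[\frac{Lr_\tau}4\sum_{t>\tau}\mathbf 1[v_t\in S_t\cap K]\,A_t(v_t)\Big]\le\frac L4\,\mathbb E\big[r_\tau\,|K\cap U_{\tau+1}|\big],$$
where both integrands are zero if $\tau=\infty$. The inequality holds because each vertex is covered once.

Given $\tau$ and the earlier steps, $v_\tau$ is uniform among the $r_\tau$ vertices of $K\cap U_\tau$, and only its non-neighbors stay uncovered. The last expectation is therefore at most twice the number of non-edges in $K$. The total over all $K$ is at most $\frac L2|M^-|$.

*Third term.* Define $h_\kappa(r,\beta)=Lr\,(\kappa-\frac{Lr}{4\beta})^+$, with $h_\kappa(r,0)=0$. This is nondecreasing in $\beta$. With $u=Lr/(4\kappa\beta)$,
$$h_\kappa(r,\beta)=4\kappa^2\beta\,u(1-u)^+\le\kappa^2\beta,\qquad r\,h_\kappa(r,\beta)=\frac{16\kappa^3\beta^2}{L}\,u^2(1-u)^+\le\gamma\beta^2 .$$
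For $t>\sigma(x)$ we have $B_t\le\beta(x)$, so the third term is at most $h_{\kappa_x}(r_t,\beta(x))\,B_t/L$. By Lemma 5(a), outer vertices contribute at most $\frac14\beta_{\rm out}$.

For inner $x$, the value $r_t$ is constant from step $\sigma=\sigma(x)$ on, so $x$ contributes at most $h_\kappa(r_\sigma,B_\sigma(x))$. At step $t$, at most $r_t$ choices of $v_t$ cover $x$ and make it inner. Inner vertices thus contribute at most
$$\Big\langle\sum_{x\in U}r\,h_\kappa(r,B(x))\Big\rangle\le\gamma\Big\langle\sum_{x\in U}B(x)^2\Big\rangle=\gamma\,\mathbb E\sum_t\sum_{x\in U_t}\mathbf 1[v_t\in Q_t(x)]\,B_t(x).$$
Whenever the last indicator is $1$, the vertex $x$ is covered at step $t$ and is outer. Each edge counted by $B_t(x)$ is then either counted by $\beta(x)$ or is an uncut edge of $M^+$. The last expectation is at most $\beta_{\rm out}+2J$. ∎

*Proof of the upper bounds in Theorem 3.* Suppose $L\ge10$ and take $\kappa=1$, so that $\gamma<\frac14$. Apply Lemma 5(c) to inner vertices and Lemma 5(b) to outer ones. By Lemmas 4 and 6, the expected cost is at most
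$$\Big(3+\frac L2\Big)\big(|M^-|+\beta_{\rm in}\big)+\Big(\frac{11}4+\gamma+\frac L2\Big)\beta_{\rm out}+2\gamma J .$$
By (2), this is at most $(3+\frac L2)\mathsf{OPT}=\frac{P+5}2\mathsf{OPT}$.

For any $L\ge1$, take $\kappa=\frac12$ and apply Lemma 5(b) to every vertex. The coefficient of $\beta_{\rm in}$ rises by $\frac12$, and $\gamma\le\frac8{27}$. All coefficients are then at most $\frac72+\frac L2=\frac{P+6}2$. ∎

### 3.3 CheckedWild tolerates any number of threads

**Theorem 7.** *For every $P\ge2$, the ratio of CheckedWild is exactly $5$.*

*Proof of the upper bound.* Let $d_t(q)=|N(q)\cap U_t|$. For distinct vertices $x,q$, identity (1) gives
$$g(x,q):=\big\langle\mathbf 1[x\in S,\ q\in U]\,d(q)\big\rangle\le\mathbb P\big(\sigma(x)<\sigma(q)\big), \tag{3}$$
since $g(x,q)$ is the probability that a fresh neighbor covers $q$ at a step with $x\in S_t$.

Every disagreement of CheckedWild is in one of four classes.

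*Pairs of $M$.* There are $\mathsf{OPT}$ of these.

*Other pairs created by fresh centers.* These contribute at most $2\,\mathsf{OPT}$, by Lemma 2.

*Other edges cut by a stale center $x$.* Such an edge forms a bad triangle with $x$, so it has an end $q$ with $\{x,q\}\in M$. Given $x$ and $q$, there are at most $d_t(q)$ such edges. By (3), the class contributes at most
$$\sum_{\{x,q\}\in M}\big(g(x,q)+g(q,x)\big)\le\mathsf{OPT}.$$

*Edges inside dissolved clusters.* Let $I$ be their expected number, and let $X$ be the expected number of edges cut by stale centers. Sum $d_t(q)$ over the vertices $q$ in the cluster of each stale center. This counts inside edges twice and cut edges once, so
$$2I+X=\sum_x\sum_{q\in N(x)}g(x,q)\le\sum_{\text{edges }xq}\mathbb P\big(\sigma(x)\ne\sigma(q)\big)=2\langle T\rangle+X .$$
The term $X$ cancels, and $I\le\langle T\rangle\le\mathsf{OPT}$. ∎

The restriction on what the scheduler knows cannot be dropped.

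**Proposition 8.** *If the scheduler knows the whole order in advance and has $n$ threads, it can force CheckedWild to have expected cost $\Omega(\log n)\cdot\mathsf{OPT}$.*

### 3.4 Bounded delays and bulk synchronization

In the bulk-synchronous algorithm of [14], round $i$ starts with $n_i$ unclustered vertices, of maximum degree $\Delta_i$. The first $s_i=\max(1,\lfloor\epsilon n_i/\Delta_i\rfloor)$ of them all become centers, where $0<\epsilon\le1$. If $\Delta_i=0$, the remaining vertices become singletons. This process also fits Section 3.1, apart from Lemma 1, which we do not need here.

**Theorem 9.**

*(a) If the writes of each center $v_t$ finish before $v_{t+k+1}$ is tested, asynchronous ClusterWild! has expected cost at most $(3+2k\Delta/n)\,\mathsf{OPT}$.*

*(b) If every vertex, centers included, takes the least label offered to it, bulk-synchronous ClusterWild! has expected cost at most $(3+2\epsilon)\,\mathsf{OPT}$.*

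*(c) If each center instead stays in its own cluster, as in [14], the expected cost is at most $(3+2\epsilon)\,\mathsf{OPT}+2\epsilon n$. An additive term of order $\epsilon n$ is then necessary.*

*Proof.* By Lemma 2, pairs of $M$ and fresh centers together contribute at most $3\,\mathsf{OPT}$. Every other disagreement is a pair $\{q,b\}$ created by a stale center $x$, where $\{x,q\}\in M$ and $b\in N(x)\cup N(q)$. Charge it to $\{x,q\}$.

Fix a pair of $M$, and condition on the history through the first step $\sigma$ that covers one of its ends. It can be charged only if exactly one end $x$ is covered then, and $x$ later becomes a center.

(a) This has probability at most $k/(n-\sigma)$. Let $f_t$ be the fraction of the vertices untested after step $t$ that are adjacent to an end of the pair. The expected charge is at most $k\,\mathbb Ef_\sigma$. Now $(f_t)_{0\le t<n}$ is a martingale and $\sigma<n$, so $\mathbb Ef_\sigma=f_0\le2\Delta/n$.

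(b) A vertex covered by the $j$th center of round $i$ later becomes a center with probability at most $(s_i-j)/(n_i-j)\le\epsilon/\Delta_i$. The charge is then at most $2\Delta_i$.

(c) Move each stale center $x$ of round $i$ into the cluster it created. A pair can change status only if it joins such an $x$ to a member of its old or new cluster. There are at most $2\Delta_i$ such pairs for each $x$, so the expected cost rises by at most $2\epsilon$ per vertex.

For necessity, take a perfect matching, which has $\mathsf{OPT}=0$. In round $i$, an edge is split with probability $\frac{s_i(s_i-1)}{n_i(n_i-1)}$ and removed with probability at most $2s_i/n_i$. While $\epsilon n_i\ge4$, the first is at least $\epsilon/4$ times the second. These rounds remove at least $n/2-2/\epsilon$ edges, so the expected cost is at least $\epsilon n/8-\frac12$. ∎

## 4 Related Work

The closest work is that of Pan et al. [14], whose batch analysis builds on Chierichetti et al. [9]. We know of no earlier guarantee for asynchronous ClusterWild!, and no earlier improvement of its additive error.

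The dissolving rule comes from the streaming $5$-approximation of Behnezhad et al. [5], in which every vertex points to the earliest member of its closed neighborhood. That algorithm is CheckedWild with $P=n$ under one schedule, which postpones all writes until every vertex is tested. Theorem 7 extends their bound to every adaptive schedule, with no loss in the constant.

Chakrabarty and Makarychev [8] obtain $3+\epsilon$ by keeping several labels per vertex. Our proof of Theorem 7 shares their idea of charging edges lost to singletons against edges already cut. The charging of bad triangles is due to Ailon et al. [1]. A clique minus an edge, and two cliques joined by an edge, are standard hard instances for KwikCluster.

Other algorithms obtain better ratios by other means. There are $(3+\epsilon)$-approximations in constantly many rounds or by local computation [4, 6, 10], a parallel $(2.4+\epsilon)$-approximation [7], and ratios below $1.39$ through linear programming [11]. Our results concern what uncoordinated peeling itself achieves.

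Alistarh et al. [2] study greedy independent sets under relaxed schedulers, where the output is fixed and the loss is wasted work. In stochastic optimization, the original analysis of Hogwild! assumed bounded delays [13], and Mishchenko et al. [12] later gave bounds for asynchronous SGD in terms of the number of workers. Theorem 3 is a combinatorial counterpart of that development.

## 5 Conclusions and Future Directions

In the worst case, asynchrony costs ClusterWild! half of the optimum per additional thread, and a final check caps the ratio at $5$. For $3\le P\le10$, our bounds on $\rho(P)$ still differ by $1/2$. We have not analyzed running time under memory contention or run experiments. It would be useful to learn whether the check also helps on real graphs.

## Appendix A: Proofs of Theoretical Guarantees

### A.1 The cost of one stale vertex

*Proof of Lemma 5.* Fix $x$ and condition on the history through step $\sigma=\sigma(x)$. If $x=v_\sigma$, everything vanishes. Otherwise $c_{\sigma+1}(x)=1$.

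(a) Each step with $x\in S_t$ and $v_t\in N(x)\cap U_t$ increases $c_t(x)$. By Lemma 1, there are at most $L$ such steps. Hence $\langle A+B\rangle_x\le L$.

(b) At each step with $x\in S_t$, charge every $q\in Q_t(x)$ as follows:

- $\frac12$, if $v_t\in N(x)\cap U_t$;
- $1$, if $(q,v_t)$ is counted by $D_t(x)$.

The expected total is $\langle\frac12B(A+B)+D\rangle_x$. By (a)'s counting, each $q$ receives at most $L$ half charges. A unit charge covers $q$, so it is the last. It also requires $c_t(x)\le L$, so at most $L-1$ half charges precede it. Each of the $\beta(x)$ vertices thus pays at most $(L+1)/2$.

(c) Let $\ell_t=P-c_t(x)$. Consider only the steps $t>\sigma$ with $\ell_t\ge1$; these include all steps with $x\in S_t$. Put $\delta_t=B_t-B_{t+1}$. The table defines $Y_t$ and computes
$$Z_t=Y_t+\tfrac12(\ell_{t+1}B_{t+1}-\ell_tB_t).$$

| Kind of step | $Y_t$ | $Z_t$ |
|---|---|---|
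| (i) $v_t\in Q_t$ | $B_t/2$ | $-(\ell_t-1)\delta_t/2$ |
| (ii) $v_t$ is a center in $N(x)\setminus Q_t$ | $0$ | $-B_t/2-(\ell_t-1)\delta_t/2$ |
| (iii) any other | number of pairs $(q,v_t)$ counted by $D_t$ | $Y_t-\ell_t\delta_t/2$ |

By (1) and telescoping,
$$\big\langle\tfrac12B^2+D\big\rangle_x\le\mathbb E\sum_tY_t=\tfrac L2\beta(x)+\mathbb E\sum_tZ_t .$$
We show that $\mathbb E\sum_t Z_t\le0$.

Let $Y'_t$ equal $Y_t$ at steps of kind (iii), and $0$ otherwise. Then $Y'_t\le\delta_t$, and the values of $Y'_t$ over all choices of $v_t$ sum to $D_t$. Every step has $Z_t\le\delta_t/2$. Moreover, with $w_1=1$, $w_2=\frac12$ and $w_\ell=0$ for $\ell\ge3$,
$$Z_t\le-\delta_t/2+w_{\ell_t}Y'_t. \tag{4}$$
The only exception to (4) is a step of kind (i) with $\ell_t=1$. That step has $Z_t=0$ and is the last one considered.

Let $\eta$ be the first step of kind (i) or (ii), or $\infty$ if there is none, and put
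$$H=\mathbb E\sum_{\sigma<t\le\min(\eta,n)}\frac{D_t}{n-t+1}.$$
Before $\eta$ we have $\ell_t=L$ and $Z_t\le-(\frac L2-1)Y'_t$. These steps contribute at most $-(\frac L2-1)H$ in expectation.

If step $\eta$ has kind (ii), then $Z_\eta\le-B_\eta/2$, and the later steps contribute at most $B_\eta/2$. So $\sum_{t\ge\eta}Z_t\le0$.

Suppose step $\eta$ has kind (i). Call a step $t\ge\eta$ *early* if $B_t>B_\eta/2$. We claim that
$$\sum_{t\ge\eta}Z_t\le\sum_{t\text{ early}}w_{\ell_t}Y'_t. \tag{5}$$
If all steps from $\eta$ on are early, this holds term by term. Otherwise, (4) applies to every early step, and their values $\delta_t$ sum to at least $B_\eta/2$. This saves $B_\eta/4$, while the remaining steps contribute at most $B_\eta/4$. The claim follows.

At an early step, $D_t\le D_\eta\le 2(D_\eta/B_\eta)B_t$. Also, at most one step of kind (i) occurs at each value of $\ell$. So by (1), given the history through $\eta$, the expected sum of $Y'_t$ over the early steps with any fixed value of $\ell_t$ is at most $2D_\eta/B_\eta$. The right side of (5) therefore has conditional expectation at most $3D_\eta/B_\eta$.

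Finally, exactly $B_t$ choices of $v_t$ give a step of kind (i), and $D_t=0$ when $B_t=0$. By (1),
$$\mathbb E\big[\mathbf 1[\text{step }\eta\text{ has kind (i)}]\cdot3D_\eta/B_\eta\big]=3H .$$
Altogether $\mathbb E\sum_tZ_t\le(4-\frac L2)H\le0$ for $L\ge8$. ∎

### A.2 Lower bounds

**ClusterWild! has ratio at least $(P+5)/2$.** Take a clique on $m$ vertices and attach $k\ge P$ leaves to one of them, $x$. Then $\mathsf{OPT}\le k$. Put $x$ last in every adjacency list. The scheduler holds back writes to $x$ as long as some thread is free, and performs all other writes at once.

- If $v_1=x$, the cost is at least $k(m-1)$. This has probability $1/(m+k)$.
- If $v_1$ is a leaf, the cost is at least $m-1$. This has probability $k/(m+k)$.
- Otherwise, all $k$ leaf edges are cut. Among $x$ and the leaves, $x$ comes $j$th with probability $1/(k+1)$. If $j\le P-1$, only $j$ threads are held, so $x$ becomes a center and groups $k-j+1$ leaves together.

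As $m\to\infty$, the resulting bound on the expected cost tends to
$$3k+\frac1{k+1}\sum_{j=1}^{P-1}\binom{k-j+1}2 .$$
Divide by $k$ and let $k\to\infty$.

**Two threads force ratios $4$ and $5$.** Take two $k$-cliques joined by an edge $pq$, so that $\mathsf{OPT}=1$. Let $p$ list $q$ last and $q$ list $p$ last. Every other vertex lists last the one of $p,q$ in its clique. When a center appears, the scheduler completes the writes of the previous center, and then all writes of the new one except the last.

- With probability $1/k$, the first center is $p$ or $q$, and the cost is $2(k-1)$.
- Otherwise $pq$ is cut. Say the first center is in the clique of $p$. With probability $1/(k+1)$ the next center is $p$, which cuts $q$ from its $k-1$ other neighbors.

As $k\to\infty$ this gives $2+1+1=4$, so $\rho(2)=4$.

In the first case, and in the subcase of the second, one end of $pq$ has become a center while the opposite clique is still unlabeled. These events have total probability $(2-o(1))/k$. With conditional probability $1/k$, the other end is the next center, and it is stale. CheckedWild then loses $\binom{k-1}2$ more edges. This adds $1-o(1)$ to its expected cost, completing the proofs of Theorems 3 and 7.

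**Transactions have ratio at least $2P+1$.** Suppose each thread takes the next vertex of the order, and later tests it and removes its cluster in one atomic transaction. Let $G$ be a clique minus an edge $pq$, so that $\mathsf{OPT}=1$. With probability $(2-o(1))P/n$, one of $p,q$ is among the first $P$ vertices. The scheduler commits it first, at cost $n-2$. Otherwise the cost is $1$.

### A.3 A scheduler that knows the future

*Proof of Proposition 8.* Let $b$ be large and even, and let $d=2^b$. Take an independent set $R$ divided into $b$ blocks of size $d$. For each choice of $b/2$ blocks, add a *hub* adjacent to all their vertices. There are at most $d$ hubs.

Give each hub and each vertex of $R$ its own $100d$ additional neighbors, called *guards*. Place each guard in its own clique of size $d^3$, whose other members list it last. Then $b=\Theta(\log n)$. Keeping the cliques and isolating everything else shows that $\mathsf{OPT}=O(bd^2)$.

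Generate the order from independent uniform ranks in $[0,1]$. Call a hub or a vertex of $R$ *exposed* if it precedes all its guards. By Markov's inequality, with probability at least $49/50$, at most $b/2$ vertices of $R$ are exposed. In that case choose, without looking at the ranks of hubs, a hub $h$ with no exposed neighbor in $R$. By a union bound, with probability at least $0.4$ such an $h$ exists and all of the following hold:

- $h$ has rank below $\frac12$;
- no hub is exposed;
- no guard is first in its clique;
- every block has at least $d/3$ vertices of rank above $\frac12$.

Consider each vertex $u$ that precedes $h$ and is either a hub or in $N(h)\cap R$. The scheduler holds back the write that the first guard of $u$ would receive from its clique, until that guard is tested. The guard then becomes a center and labels $u$ before $u$ is tested. All other writes are immediate, so no other guard becomes a center.

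Thus $h$ is a fresh center, and all its later neighbors in $R$ are still uncovered. Its cluster survives the check and contains at least $bd/6$ pairwise nonadjacent vertices. The expected cost is $\Omega(b^2d^2)=\Omega(\log n)\cdot\mathsf{OPT}$. ∎
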